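# Structure Learning with a Part of Faithfulness: A Complete Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithfulness decomposes into five axioms: intersection, composition, singleton-transitivity, upward stability and downward stability. XOR-type relations, determinism and cancellations each break some of them. We determine which axioms efficient structure learning needs. The learner has a conditional-independence oracle for a distribution whose true DAG has in-degree at most $k$, and must return an I-map of in-degree at most $k$. We classify all 32 sets of axioms. The problem is solvable in polynomial time for every fixed $k$ if the set contains downward stability, or if it contains intersection, singleton-transitivity and upward stability. For every other set, it is NP-hard for some constant $k$. In particular, composition, the axiom that a minimal dependence violates, never changes the classification. Under a bounded-order form of downward stability alone, we also compute in polynomial time the exact dashed PDAG of all minimal I-maps of in-degree at most $k$ that satisfy this condition.

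## 1 INTRODUCTION

A structural causal model (SCM) generates each variable from its direct causes and an independent noise. It induces a directed acyclic graph (DAG) and a distribution that satisfies the independencies of that DAG. Constraint-based methods work backwards from independence tests to the graph. Under faithfulness, the PC algorithm does so in polynomial time when degrees are bounded [Spirtes et al., 2000].

Faithfulness fails for mechanisms as simple as XOR, and many replacements have been proposed. Ramsey et al. [2006] retain adjacency faithfulness. Marx et al. [2021] allow XOR triples, and Lee et al. [2026] recover Markov blankets in the presence of higher-order parities. Ramazi and Kalantari [2026] describe XOR-type relations of any order by *minimal dependences*, represent the candidate graphs by a *dashed PDAG*, and give the MD-PC algorithm. Their strong-dependence test ranges over all conditioning sets, and they leave broader forms of unfaithfulness open.

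A common question underlies this work: which parts of faithfulness can be given up without losing efficient learning? It can be made precise because Sadeghi [2017] decomposed faithfulness into five axioms. A minimal dependence of size at least two is a violation of one of them, composition.

We answer the question for every combination of the axioms, with oracle tests and a fixed bound on the in-degree. Unless P = NP, there are exactly two minimal sufficient sets. The first is downward stability alone, which permits XOR relations of any order. It supports a greedy algorithm and, in a bounded-order form, an exact description of the candidate DAGs. The second consists of intersection, singleton-transitivity and upward stability, and leads to a dynamic program. Three reductions show that every remaining case is NP-hard.

## 2 PROBLEM FORMULATION

Let $P$ be a distribution over a set $\mathcal X$ of $n$ variables, which may be discrete, continuous or vector-valued. We read $\mathcal A\perp\mathcal B\mid\mathcal C$ as $\mathcal A\perp\mathcal B\setminus\mathcal C\mid\mathcal C$ and omit braces around singletons. Every distribution satisfies symmetry and the chain rule

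$$\mathcal A\perp\mathcal B\cup\mathcal D\mid\mathcal C\iff \mathcal A\perp\mathcal B\mid\mathcal C\ \text{ and }\ \mathcal A\perp\mathcal D\mid\mathcal B\cup\mathcal C.\tag{1}$$

A DAG is an *I-map* for $P$ if all of its d-separations are independencies of $P$. Equivalently, along a topological order, each variable is independent of its predecessors given its parents [Verma and Pearl, 1988]. A set $\mathcal S$ is *irredundant* for $Z$ if $Z\not\perp Y\mid\mathcal S\setminus Y$ for all $Y\in\mathcal S$. An I-map is *minimal* if no edge can be deleted. By (1), this holds exactly when all of its parent sets are irredundant.

Write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants in the true DAG $\mathcal G$, extended to sets by union. A variable counts as its own ancestor and descendant. A set $\mathcal A$ is *ancestral* if $\mathrm{An}(\mathcal A)=\mathcal A$. In the following axioms, all variables and sets are disjoint.

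**Assumption I (Intersection).** If $\mathcal A\perp\mathcal B\mid\mathcal C\cup\mathcal D$ and $\mathcal A\perp\mathcal D\mid\mathcal C\cup\mathcal B$, then $\mathcal A\perp\mathcal B\cup\mathcal D\mid\mathcal C$.

**Assumption C (Composition).** If $\mathcal A\perp\mathcal B\mid\mathcal C$ and $\mathcal A\perp\mathcal D\mid\mathcal C$, then $\mathcal A\perp\mathcal B\cup\mathcal D\mid\mathcal C$.

**Assumption T (Singleton-transitivity).** If $X\perp Y\mid\mathcal C$ and $X\perp Y\mid\mathcal C\cup Z$, then $X\perp Z\mid\mathcal C$ or $Y\perp Z\mid\mathcal C$.

**Assumption U (Upward stability).** If $X\perp Y\mid\mathcal C$ and $Z\in\mathrm{An}(\{X,Y\})$, then $X\perp Y\mid\mathcal C\cup Z$.

**Assumption D (Downward stability).** If $X\perp Y\mid\mathcal C\cup Z$ and $Z\notin\mathrm{An}(\{X,Y\}\cup\mathcal C)$, then $X\perp Y\mid\mathcal C$.

If $P$ is faithful to an I-map $\mathcal G$, all five hold. Conversely, they imply faithfulness for an I-map whose adjacent pairs are exactly the pairs that no set renders independent [Sadeghi, 2017]. Our proofs do not use this equivalence.

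**Problem 1 (Sparse structure learning under $\Sigma$).** *Fix $k\ge1$ and $\Sigma\subseteq\{\mathrm I,\mathrm C,\mathrm T,\mathrm U,\mathrm D\}$. An unknown DAG $\mathcal G$ of in-degree at most $k$ is an I-map for $P$, and the pair satisfies the assumptions in $\Sigma$. Using a conditional-independence oracle for $P$, find an I-map of in-degree at most $k$.*

We ask for some sparse I-map because, without faithfulness, even the Markov equivalence class of $\mathcal G$ need not be identifiable.

**Example 1 (XOR).** Let $X=Y_1\oplus\dots\oplus Y_k$, where $k\ge2$ and the $Y_i$ are independent fair coins. This is the basic minimal dependence of Ramazi and Kalantari [2026]. It violates C and U. Two variables are dependent only when all the others are observed, so D holds.

**Example 2 (Cancellation).** Let $P$ be a Gaussian distribution faithful to the undirected cycle $X-Y-W-Z-X$. The DAG with edges $X\to Y$, $X\to Z$, $Y\to Z$, $Y\to W$ and $Z\to W$ is a minimal I-map. Since $Y\perp Z\mid\{X,W\}$, both adjacency faithfulness and D fail. The other four assumptions hold.

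## 3 THE COMPLEXITY OF PARTIAL FAITHFULNESS

**Theorem 1.** *If $\mathrm D\in\Sigma$ or $\{\mathrm I,\mathrm T,\mathrm U\}\subseteq\Sigma$, then Problem 1 is solvable in time $n^{O(k)}$ for every $k$. Otherwise, it is NP-hard for some constant $k$.*

Here NP-hardness means that a polynomial-time oracle algorithm would imply P = NP. Of the 32 cases, 18 are tractable and 14 are hard. The following is immediate.

**Corollary 1.** *Suppose P ≠ NP. Adding or removing composition never changes whether Problem 1 is solvable in polynomial time for all fixed $k$. Downward stability is the only axiom that suffices alone.*

### 3.1 THE DOWNWARD-STABLE CASE

A sink of the true DAG cannot always be recognized, as Example 1 shows. We instead look for a variable that is safe to treat as a sink.

**Definition 1 (Removable variable).** Let $Z\in\mathcal W\subseteq\mathcal X$.

1. $Z$ is *dispensable in* $\mathcal W$ if $X\perp\mathcal Y\mid\mathcal C\cup Z$ implies $X\perp\mathcal Y\mid\mathcal C$, for all disjoint $X,\mathcal Y,\mathcal C$ in $\mathcal W\setminus Z$ with $|\mathcal Y\cup\mathcal C|\le2k$.
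2. A set $\mathcal S\subseteq\mathcal W\setminus Z$ *screens $Z$ in* $\mathcal W$ if $|\mathcal S|\le k$ and $Z\perp\mathcal Y\mid\mathcal S$ for all $\mathcal Y\subseteq\mathcal W\setminus Z$ with $|\mathcal Y|\le k+1$.
3. $Z$ is *removable from* $\mathcal W$ if it is dispensable in $\mathcal W$ and some set screens it in $\mathcal W$.

An order is *stable* if each variable is dispensable in the set formed by itself and its predecessors.

Under D, every topological order of $\mathcal G$ is stable. To see this, split the statement into pairwise statements by (1), apply D to each, and recombine. The next result shows that the small tests of Definition 1 have global consequences, even without composition.

**Proposition 1.** *Let $\mathcal H$ be an I-map of in-degree at most $k$ for the marginal on $\mathcal W$, with a stable topological order $\prec$.*

1. *The last variable of $\prec$ is removable from $\mathcal W$.*
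2. *If $\mathcal S$ screens $Z$ in $\mathcal W$, then $Z\perp\mathcal W\setminus Z\mid\mathcal S$.*
3. *If $Z$ is removable from $\mathcal W$, then $\mathcal H-Z$ is an I-map for the marginal on $\mathcal W\setminus Z$, and the restriction of $\prec$ is stable.*
4. *If distinct $Z$ and $Z'$ are removable from $\mathcal W$, then $Z'$ is removable from $\mathcal W\setminus Z$.*

Thus no removal leads to a dead end. By Part 4, the removal sequences form an antimatroid [Korte et al., 1991].

### 3.2 THE STABLE CLASS

**Definition 2 (Stable class).** $\mathcal M_k(P)$ is the set of minimal I-maps for $P$ that have in-degree at most $k$ and a stable topological order.

Under D, this class contains $\mathcal G$ if $\mathcal G$ is minimal, and contains a subgraph of $\mathcal G$ in any case. We summarize it by the class dashed PDAG of Ramazi and Kalantari [2026]. A pair receives:

- no edge if it is never adjacent in the class;
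- a directed edge if that edge is always present;
- a solid undirected edge if it is always adjacent and both orientations occur;
- a dashed edge otherwise.

For $\mathcal T\subseteq\mathcal X$, let $\mathrm{Core}(\mathcal T)$ be the set obtained from $\mathcal X$ by deleting removable variables outside $\mathcal T$, one at a time, for as long as possible. For $Y\ne Z$, call $(Z,\mathcal S,Y)$ *admissible* if $\mathcal S$ is irredundant for $Z$ and, in $\mathrm{Core}(\mathcal S\cup\{Y,Z\})$, the variable $Z$ is dispensable and is screened by $\mathcal S$.

**Proposition 2.** *Suppose $\mathcal M_k(P)\neq\emptyset$. Then $\mathrm{Core}(\mathcal T)$ does not depend on the order of deletion, and:*

1. *some member of $\mathcal M_k(P)$ contains $Y\to Z$ if and only if there is an admissible $(Z,\mathcal S,Y)$ with $Y\in\mathcal S$;*
2. *$Y$ and $Z$ are nonadjacent in some member if and only if there is an admissible $(Z,\mathcal S,Y)$ with $Y\notin\mathcal S$, or an admissible $(Y,\mathcal S,Z)$ with $Z\notin\mathcal S$.*

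**Remark 1.** In Example 1, the class consists of the $k+1$ directed stars. The class can be larger than the Markov equivalence class even when $P$ is faithful. For a faithful collider on three variables, for instance, every order is stable.

### 3.3 THE UPWARD-STABLE CASE

Now assume I, T and U. We may take $\mathcal G$ to be minimal, because deleting edges shrinks the ancestor sets and so preserves U. In this case we build the graph from its sources.

**Definition 3 (Signature and block).** For $Y\notin\mathcal A$, the *signature* of $Y$ is

$$\sigma_{\mathcal A}(Y)=\{Y\}\cup\{X\neq Y: X\not\perp Y\mid\mathcal A\setminus X\}.$$

Let $[Y]_{\mathcal A}$ be the set of variables outside $\mathcal A$ with the same signature as $Y$. The *block* $\mathcal B(Z)$ is the largest set $\mathcal B\subseteq\mathrm{De}(Z)$ satisfying $\mathrm{Pa}(\mathcal B)\subseteq\mathcal B\cup\mathrm{Pa}(Z)$.

The last condition is closed under unions and holds for $\{Z\}$, so the block exists and contains $Z$.

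**Proposition 3.** *Let $\mathcal G$ be a minimal I-map for $P$, and suppose I, T and U hold. Let $\mathcal A$ be ancestral.*

1. *For $Y\notin\mathcal A$ and $\mathcal R=\mathrm{An}(Y)\setminus\mathcal A$, we have $\sigma_{\mathcal A}(Y)=\mathrm{De}(\mathcal R)\cup\mathrm{Pa}(\mathcal R)$.*
2. *If $Z$ is a source of $\mathcal G-\mathcal A$, then $[Z]_{\mathcal A}=\mathcal B(Z)$.*
3. *For every $Z$ and every $X\notin\mathrm{Pa}(Z)\cup Z$, we have $X\perp Z\mid\mathrm{Pa}(Z)$ if and only if $X\notin\mathrm{De}(Z)$.*

A smallest signature therefore reveals a block, although it does not reveal which variable of the block comes first. The block does not depend on $\mathcal A$, and it can be computed from $Z$ and $\mathrm{Pa}(Z)$ alone. This leaves only polynomially many subproblems.

### 3.4 THE HARD CASES

**Theorem 2.** *Problem 1 is NP-hard in each of the following cases:*

1. *$\Sigma=\{\mathrm C,\mathrm T,\mathrm U\}$ and $k=2$;*
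2. *$\Sigma=\{\mathrm I,\mathrm C,\mathrm U\}$ and $k=7$;*
3. *$\Sigma=\{\mathrm I,\mathrm C,\mathrm T\}$ and $k$ a suitable absolute constant.*

The first two reductions use vector-valued Gaussian variables. The third uses a nonsingular Gaussian distribution with scalar variables.

### 3.5 RELATION TO EARLIER WORK

Sadeghi and Soo [2022] use both stability axioms, with further conditions, to obtain correctness up to Markov equivalence. They do not provide specific algorithms. Assumption D is closely related to the rule that the members of a minimal separator are ancestors [Claassen and Heskes, 2011]. Elimination of removable variables is due to Mokhtarian et al. [2021, 2023], who define removability by d-separation and assume faithfulness. Definition 1 is a distributional counterpart of their notion.

The sparsest-permutation method needs less than faithfulness, but searches over all orders [Raskutti and Uhler, 2018]. Gao and Aragam [2021] obtain polynomial time without faithfulness under entropy conditions. Chickering et al. [2004] and Bhattacharyya et al. [2024] prove hardness with an independence oracle. Their objective is a bound on the total number of parameters, whereas Problem 1 constrains only the in-degree.

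A distribution faithful to an undirected graph satisfies I, C, T and U. It has an I-map of in-degree at most $k$ exactly when the graph has treewidth at most $k$. Our second tractable case thus contains the treewidth problem, and our table of subproblems is in the spirit of Arnborg et al. [1987]. The first reduction uses the covering of separators by overlapping sets, as in the hardness of query width [Gottlob et al., 2002].

## 4 THE ALGORITHMS

Both algorithms are stated at the end of the Appendix. Algorithm 1 repeatedly deletes a removable variable and gives it an irredundant screening set as its parents.

**Theorem 3.** *Fix $k$ and suppose $\mathcal M_k(P)\ne\emptyset$, as is the case in Problem 1 when $\mathrm D\in\Sigma$. Then Algorithm 1 returns a member of $\mathcal M_k(P)$. This member and the class dashed PDAG of $\mathcal M_k(P)$ are computable in time $n^{O(k)}$ from $O(n^{2k+2})$ tests, each involving at most $2k+2$ variables.*

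Algorithm 2 lists the candidate blocks and solves them in increasing size. It then assembles an I-map from the stored solutions.

**Theorem 4.** *Fix $k$. If $\{\mathrm I,\mathrm T,\mathrm U\}\subseteq\Sigma$, then Algorithm 2 solves Problem 1 in time $n^{O(k)}$ with $O(n^{k+4})$ tests.*

## 5 CONCLUSION

We classified oracle structure learning at bounded in-degree under every subset of the five faithfulness axioms. Minimal dependences are no computational obstacle as long as downward stability holds, and the dashed PDAG of the stable class is then computable in polynomial time.

Two limitations remain. We give no finite-sample guarantee, and Algorithm 2 uses large conditioning sets. Also, the hardness results require the output to meet the same bound $k$ as the true DAG. The classification may differ if a larger in-degree is allowed.

## A APPENDIX

**Proof of Theorem 1.** The tractable cases are Theorems 3 and 4. Any other $\Sigma$ omits D and at least one of I, T and U. It is therefore contained in one of the three sets of Theorem 2, and weakening the promise preserves hardness. □

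**Proof of Proposition 1.** *Part 1.* The last variable is dispensable by stability, and its parents screen it.

*Part 2.* For $X\succeq Z$, put $\mathcal W_X=\{Y\in\mathcal W\setminus Z:Y\preceq X\}$ and $\mathcal S_X=\mathcal S\cap\mathcal W_X$. Let $\mathcal Y\subseteq\mathcal W_X$ with $|\mathcal Y|\le k+1$. Starting from $Z\perp\mathcal Y\mid\mathcal S$, stability lets us drop the members of $\mathcal S\setminus\mathcal S_X$, latest first. Hence

$$Z\perp\mathcal Y\mid\mathcal S_X.\tag{2}$$

We prove $Z\perp\mathcal W_X\mid\mathcal S_X$ by induction on $X$.

For $X=Z$, the I-map property gives $Z\perp\mathcal W_Z\mid\mathrm{Pa}_{\mathcal H}(Z)\cup\mathcal S_Z$. Combine this by (1) with (2) for $\mathcal Y=\mathrm{Pa}_{\mathcal H}(Z)$.

For $X\succ Z$, put $\mathcal W'=\mathcal W_X\setminus X$, $\mathcal S'=\mathcal S_X\setminus X$ and $\mathcal A=\mathrm{Pa}_{\mathcal H}(X)\setminus Z$. The induction hypothesis gives $Z\perp\mathcal W'\mid\mathcal A\cup\mathcal S'$. The I-map property gives $X\perp\mathcal W'\mid\mathcal A\cup\mathcal S'\cup Z$. Therefore

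$$\{X,Z\}\perp\mathcal W'\mid\mathcal A\cup\mathcal S'.\tag{3}$$

In particular, $Z\perp\mathcal W'\mid\mathcal A\cup\mathcal S'\cup X$. Combining this with (2) for $\mathcal Y=\mathcal A\cup X$ gives $Z\perp\mathcal W_X\mid\mathcal S_X$. Taking $X$ to be the last variable proves Part 2.

*Part 3.* Dispensability persists in subsets, so the restricted order is stable. Only the children $X$ of $Z$ lose a parent. Let $\mathcal S$ screen $Z$, and use the notation above. We have $X\perp\mathcal S'\mid\mathcal A\cup Z$ and $|\mathcal S'\cup\mathcal A|\le2k$. Since $Z$ is dispensable, $X\perp\mathcal S'\mid\mathcal A$. Together with (3), this gives $X\perp\mathcal W'\mid\mathcal A$, as required.

*Part 4.* The variable $Z'$ remains dispensable. If $\mathcal S$ screens $Z'$ in $\mathcal W$, then dispensability of $Z$ shows that $\mathcal S\setminus Z$ screens it in $\mathcal W\setminus Z$. □

**Proof of Proposition 2.** Call a set *reachable* if it arises from $\mathcal X$ by successive removals. By Proposition 1(3), the hypothesis of that proposition holds for every reachable set. By Part 4, two available removals can be made in either order with the same result. Induction on the size of the current set then shows that all maximal removal sequences avoiding $\mathcal T$ end in the same set. Thus $\mathrm{Core}(\mathcal T)$ is well defined, and it is contained in every reachable superset of $\mathcal T$.

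The members of $\mathcal M_k(P)$ are exactly the DAGs obtained by removing all variables and giving each an irredundant screening set as parents. Indeed, reversing a stable order of a member gives such a sequence. Conversely, such a sequence gives a minimal I-map by Proposition 1(2), and its reverse is stable by definition.

Every partial sequence can be completed. A removable variable exists by Proposition 1(1), and by Proposition 1(2) and (1) a redundant element can be deleted from any screening set.

Now take a member and a removal sequence for it. Suppose $Z$ is removed from $\mathcal W$ with parents $\mathcal S$ while $Y$ is still present. Then $\mathrm{Core}(\mathcal S\cup\{Y,Z\})\subseteq\mathcal W$. Dispensability and screening persist in this subset, so $(Z,\mathcal S,Y)$ is admissible.

Conversely, given an admissible triple, remove variables down to its core, remove $Z$ with parents $\mathcal S$, and complete the sequence. The resulting member contains $Y\to Z$ if $Y\in\mathcal S$, and has no edge between $Y$ and $Z$ otherwise. Both claims follow. □

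**Proof of Proposition 3.** We use a standard consequence of the I-map property. If $\mathcal A'$ and $\mathcal A'\cup\mathcal R$ are ancestral and $\mathcal R\cap\mathcal A'=\emptyset$, then

$$\mathcal R\perp\mathcal A'\mid\mathrm{Pa}(\mathcal R)\setminus\mathcal R.\tag{4}$$

*Path claim.* If $X\to Z_1\to\dots\to Z_r=Y$ and $\mathcal C$ is disjoint from $X\cup\mathrm{De}(Z_1)$, then $X\not\perp Y\mid\mathcal C$.

Suppose instead that $X\perp Y\mid\mathcal C$. If $r=1$, put $\mathcal Q=\mathrm{Pa}(Y)\setminus X$. Assumption U gives $Y\perp X\mid\mathcal Q\cup\mathcal C$, and the I-map property gives $Y\perp\mathcal C\mid\mathcal Q\cup X$. By I, $Y\perp X\mid\mathcal Q$, contradicting minimality. If $r>1$, then U and T give $X\perp Z_{r-1}\mid\mathcal C$ or $Z_{r-1}\perp Y\mid\mathcal C$. Both are excluded by induction.

*Part 1.* Let $X\neq Y$. Since $\mathrm{Pa}(\mathcal R)\setminus\mathcal R\subseteq\mathcal A$, there are three cases.

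- If $X\in\mathrm{Pa}(\mathcal R)\cap\mathcal A$, the path claim with $\mathcal C=\mathcal A\setminus X$ gives dependence.
- If $X\in\mathrm{De}(\mathcal R)$, then $X\notin\mathcal A$, and $X$ and $Y$ have a common ancestor $Z\in\mathcal R$. For $Z\in\{X,Y\}$, the path claim gives dependence given $\mathcal A$. Otherwise, independence would imply $Z\perp X\mid\mathcal A$ or $Z\perp Y\mid\mathcal A$ by U and T, contrary to the claim.
- If $X\notin\mathrm{De}(\mathcal R)\cup\mathrm{Pa}(\mathcal R)$, apply (4) to $\mathcal A'=\mathcal A\cup\mathrm{An}(X)$. By (1), $X\perp Y\mid\mathcal A\setminus X$.

*Part 2.* By Part 1, $\sigma_{\mathcal A}(Z)=\mathrm{De}(Z)\cup\mathrm{Pa}(Z)$. If $Y$ has this signature, then $\mathcal R=\mathrm{An}(Y)\setminus\mathcal A$ satisfies $\mathcal R\subseteq\mathrm{De}(Z)$ and $\mathrm{Pa}(\mathcal R)\setminus\mathcal R\subseteq\mathrm{Pa}(Z)$. Hence $Y\in\mathcal R\subseteq\mathcal B(Z)$.

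Conversely, let $Y\in\mathcal B(Z)$. The set $\mathcal A\cup\mathcal B(Z)$ is ancestral, so $Z\in\mathcal R\subseteq\mathcal B(Z)$. By Part 1, $Y$ has the same signature as $Z$.

*Part 3.* Use the local Markov property for non-descendants, and the path claim with $\mathcal C=\mathrm{Pa}(Z)$ for descendants. □

**Proof of Theorem 2.** Take a CNF formula with $\nu$ Boolean variables and clauses $C_1,\dots,C_m$. In each part we construct a distribution with three properties:

- its independence queries can be answered in polynomial time;
- it satisfies $\Sigma$ with respect to every DAG;
- it has an I-map of in-degree at most $k$ exactly when the formula is satisfiable.

Running a polynomial-time learner up to its time bound and checking its output then decides satisfiability. We use the fact that nonsingular Gaussian distributions satisfy I and C for sets of coordinates, and T for single coordinates [Lněnička and Matúš, 2007].

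*A common model for Parts 1 and 2.* Let $\Gamma$ be an undirected graph with adjacency matrix $M$, and call its vertices *atoms*. Give the atoms the centered Gaussian law with precision matrix $\mathrm{Id}-\varepsilon M$, where $0<\varepsilon<1/|\Gamma|$. Each variable is a tuple of atoms.

Given some atoms, the covariance of the others is $\sum_{r\ge0}(\varepsilon M')^r$, where $M'$ is the adjacency matrix of the remaining graph. Hence $\mathcal A\perp\mathcal B\mid\mathcal C$ holds exactly when, after deleting the atoms of $\mathcal C$, no component contains atoms of both $\mathcal A$ and $\mathcal B$.

This criterion implies C and U. If the variables have disjoint atoms, I holds. If each variable is a clique, T holds, because the undeleted atoms of a variable lie in at most one component.

*Part 1.* The *base atoms* are $r_1,r_2,r_3,z$, together with $c_{j,s}$ and $t_{\ell,s}$ for every clause index $j$, literal $\ell$ and $s\in\{1,2\}$. Each literal also has an atom $p_\ell$. The variables are

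$$\begin{aligned}
R_s&=\{r_s\}\cup\{c_{j,s}\}_j\cup\{t_{\ell,s}\}_\ell\quad(s=1,2),\qquad R_3=\{r_3,z\},\\
X_\ell&=\{p_\ell,t_{\ell,1},t_{\ell,2}\}\cup\{c_{j,1},c_{j,2}:\ell\in C_j\},\\
F_j&=\{z\}\cup\{c_{i,1},c_{i,2}:i\le j\}\quad(1\le j\le m),\\
F_{m+1}&=F_m\cup\{t_{\ell,1}\}_\ell,\qquad F_{m+2}=F_{m+1}\cup\{t_{\ell,2}\}_\ell .
\end{aligned}$$

In $\Gamma$, the base atoms form a clique, and $p_\ell$ is adjacent to $p_{\neg\ell}$ and to the other atoms of $X_\ell$. Every variable is a clique, so C, T and U hold.

Given a satisfying assignment, use the following order and parents. The separation criterion verifies each step.

1. Place $R_1,R_2,R_3$, each with all of its predecessors as parents.
2. Place each true literal $X_\ell$, with parents $R_1,R_2$.
3. Place $F_1,\dots,F_m$. The parents of $F_j$ are $F_{j-1}$ (or $R_3$ if $j=1$) and a true literal of $C_j$.
4. Place $F_{m+1}$ with parents $F_m,R_1$, and then $F_{m+2}$ with parents $F_{m+1},R_2$.
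5. Place each false literal $X_\ell$, with parents $X_{\neg\ell},F_{m+2}$.

Conversely, take a topological order of an I-map of in-degree at most two. When a variable is placed, call an atom *old* if it belongs to a predecessor, and *new* otherwise. The parents must cover the variable's old atoms and all old neighbors of its new atoms.

Let $R_s$ be the last of the three $R$ variables. Its atom $r_s$ is new, so its parents cover all old base atoms, including the other two $r$ atoms. Its parents are thus the other two $R$ variables, and no atom of $R_s$ is old. Every $F_j$ meets $R_s$, so all $F$ variables follow all $R$ variables.

Next let $R_s$ be the later of $R_1,R_2$. Its parents must include $R_{3-s}$. They must also include every earlier $X_\ell$, which is the only predecessor containing $t_{\ell,s}$. So at most one literal precedes $R_s$.

If $X_\ell$ follows $X_{\neg\ell}$, it therefore follows both $R_1$ and $R_2$. Its parents must cover $p_{\neg\ell}$, $t_{\ell,1}$ and $t_{\ell,2}$, so they are $X_{\neg\ell}$ and $F_{m+2}$. Hence the literals preceding $F_{m+2}$ are consistent.

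Finally, fix $j\le m$ and consider the first of $F_j,\dots,F_{m+2}$ to be placed. Its parents cover $z$, $c_{j,1}$ and $c_{j,2}$. A parent containing $z$ is $R_3$ or some $F_i$ with $i<j$, and contains neither of the other two atoms. The second parent contains both, so it is a literal of $C_j$. Thus the literals preceding $F_{m+2}$ satisfy every clause.

*Part 2.* Satisfiability is NP-complete with two or three literals per clause and at most three occurrences per Boolean variable [Tovey, 1984]. After eliminating pure literals, each literal occurs at most twice. Assume $\nu\ge2$.

The variables are the literals, $c_1,\dots,c_m$, $h_1,\dots,h_m$, $r_1,\dots,r_{8\nu}$, and six *anchors*. The graph $\Gamma$ is a disjoint union of paths, each using a fresh atom of every variable on it.

Assign four of the $r_i$ to each literal $\ell$, and include the path $r_i-\ell-\neg\ell$ for each of them. Include a two-atom path for each of the following pairs:

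- consecutive members of $h_1,\dots,h_m,r_1,\dots,r_{8\nu}$;
- $c_j$ with $h_j$, with each literal of $C_j$, and with $7-|C_j|$ anchors;
- each $h_j$, and also $r_{8\nu}$, with all six anchors;
- each $r_i$, $i<8\nu$, with every anchor except number $i\bmod6$.

The variables have disjoint atoms, so I, C and U hold.

Read a topological order backwards as a sequence of deletions. Call two remaining variables *neighbors* if they lie on a common path with no remaining variable between them. By the separation criterion, a parent set is valid exactly when it contains all current neighbors. We must therefore delete every variable at a time when it has at most seven neighbors.

Given a satisfying assignment, first delete the true literals. Each has at most $1+4+2=7$ neighbors. Then delete the $c_j$, each of which has lost at least one of its eight neighbors. Then delete $h_1,\dots,h_m,r_1,\dots,r_{8\nu}$ in order, each with seven neighbors. The remaining variables are isolated.

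Conversely, take a valid deletion sequence. Consider the first deleted variable that is an anchor, an $r_i$, or the second literal of a complementary pair. Just before this deletion:

- every anchor has more than seven neighbors among the $r_i$;
- a second literal has eight neighbors among the $r_i$;
- every $r_i$ with $i\ge2$ has eight neighbors.

So this variable is $r_1$, and $h_m$ has already been deleted.

While the anchors and the chain successor of $h_j$ remain, $h_j$ can be deleted only after $c_j$ and, if $j>1$, after $h_{j-1}$. By downward induction, each $c_j$ is deleted before $h_j$, and $h_j$ before $r_1$. So $c_j$ must already have lost one of its literals. The literals deleted before $r_1$ are consistent and satisfy every clause.

*Part 3.* Take a 3-CNF formula.

*Groups and masks.* For the $i$th Boolean variable, create a *group* of three nodes: its two literals and a node $\kappa_i$. For clause $j$, create a group of four nodes: one for each literal occurrence and a node $\rho_j$. Number the groups, and let $g(v)$ be the number of the group of $v$.

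Some nodes have a *mask* $\pi(v)$. The mask of an occurrence is its literal. Further, $\pi(\rho_j)=\rho_{j-1}$ for $j>1$, and $\pi(\kappa_i)=\rho_m$.

Each node has one of eight *roles*: positive literal, negative literal, $\kappa$, first, second or third occurrence, odd $\rho$, and even $\rho$. Nodes in a group have distinct roles, and so do a node and its mask. The nodes $v,\pi(v),\pi^2(v),\dots$ lie in distinct groups.

*Options.* An *option* is a pair $\omega=(a,S)$ of a role and a set of other roles. Put

$$f_\omega=e_a-\frac1{|S|+1}\sum_{b\in S}e_b\in\mathbb Q^8 .$$

No two of these vectors are proportional. Let $\Omega$ contain all options except three: the $\kappa$ role with the set of both literal roles, and either $\rho$ role with the empty set.

For each $\omega\in\Omega$, fix $b_\omega\in\mathbb Z^8$ orthogonal to $f_\omega$ and to no other $f_{\omega'}$. This is possible because a rational hyperplane is not covered by finitely many other hyperplanes. The inner products $\langle f_{\omega'},b_\omega\rangle$ form a fixed finite set. Choose an integer $\Lambda$ so large that a sum of such inner products, weighted by distinct powers of $\Lambda$, vanishes only if every term does.

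*The distribution.* For each $\omega\in\Omega$, take eight standard Gaussian *anchors*, and denote their sum by $A_\omega$. All anchors are independent. Let $\mathcal Z$ be the set of anchors, and put $k=|\mathcal Z|-1$, an absolute constant. For each node $v$, define

$$U_v=N_v+\Lambda^{g(v)}\sum_{\omega\in\Omega}b_\omega(\text{role of }v)\,A_\omega,\qquad X_v=U_v+X_{\pi(v)},$$

omitting the last term when $v$ has no mask. The noises $N_v$ are centered Gaussians, independent of the anchors and across groups. Within a group they have variances 2 and covariances 1.

Make $k(k+1)+1$ copies of the family $(X_v)$, with independent noises and the same anchors. These variables and the anchors form $\mathcal X$. Their covariance matrix is nonsingular, with integer entries of polynomial length. Hence I, C and T hold, and exact linear algebra answers the queries.

*Regression in one copy.* Let $\mathcal V$ be a set of nodes closed under $\pi$, and let $v\notin\mathcal V$. Let $v_0=v,\dots,v_r$ be the nodes of its mask chain outside $\mathcal V$. Let $\mathcal S_i$ be the part of the group of $v_i$ inside $\mathcal V$, and let $\omega_i$ be the option formed by the roles of $v_i$ and $\mathcal S_i$. Conditioning on $X_{\mathcal V}$ is the same as conditioning on $U_{\mathcal V}$, so

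$$\mathbb E[X_v\mid X_{\mathcal V},\mathcal Z]=X_{\pi(v_r)}+\sum_{i=0}^r\sum_{u\in\mathcal S_i}\frac{X_u-X_{\pi(u)}}{|\mathcal S_i|+1}+\sum_{\omega\in\Omega}A_\omega\sum_{i=0}^r\Lambda^{g(v_i)}\langle f_{\omega_i},b_\omega\rangle .\tag{5}$$

The coefficient of $A_\omega$ vanishes exactly when every $\omega_i$ equals $\omega$. Call the addition of $v$ to $\mathcal V$ *legal* if $r=0$ and $\omega_0\in\Omega$.

For a legal addition, (5) involves $|\mathcal Z|-8$ anchors and at most seven other variables, hence at most $k$ in total. For an illegal addition, it involves all $k+1$ anchors, since $\omega_0\ne\omega_1$ when $r\ge1$.

An order has only legal additions exactly when masks precede their nodes, no $\kappa_i$ is last in its group, and no $\rho_j$ is first in its group. In such an order, the literals preceding $\rho_m$ satisfy every clause. They are consistent because they precede every $\kappa_i$.

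Conversely, a satisfying assignment gives such an order. Place the true literals, one true occurrence per clause, $\rho_1,\dots,\rho_m$, the $\kappa_i$, the false literals, and the remaining occurrences. Placing the anchors first and ordering each copy in this way gives an I-map of in-degree at most $k$.

*Arbitrary placement of the anchors.* Take any I-map of in-degree at most $k$, with a topological order. Some copy $\mathcal K$ contains no parent of any anchor. We claim that every prefix $\mathcal W$ of the order satisfies

$$\mathcal K\cap\mathcal W\perp\mathcal X\setminus\mathcal K\mid\mathcal Z\cap\mathcal W.\tag{6}$$

This holds for $\mathcal W=\mathcal X$, and it survives the deletion of a last variable that is not an anchor.

Suppose the last variable is an anchor $Z$. Put $\mathcal Z'=(\mathcal Z\cap\mathcal W)\setminus Z$ and $\mathcal O=\mathcal W\setminus(\mathcal K\cup\mathcal Z)$. Since $Z$ has no parent in $\mathcal K$, we have $\mathcal K\cap\mathcal W\perp Z\mid\mathcal Z'\cup\mathcal O$. By (6), $\mathcal K\cap\mathcal W\perp\mathcal O\mid\mathcal Z'\cup Z$. Intersection gives $\mathcal K\cap\mathcal W\perp Z\mid\mathcal Z'$. With (1), this proves (6) for $\mathcal W\setminus Z$.

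By (6), the regression of a variable of $\mathcal K$ on its predecessors equals its regression on its predecessors in $\mathcal K$ and all anchors. The former has at most $k$ nonzero coefficients, and regression coefficients are unique. A first illegal addition in $\mathcal K$ would therefore contradict (5). So all additions are legal, and the formula is satisfiable. □

**Proof of Theorem 3.** The proof of Proposition 2 shows that Algorithm 1 never gets stuck and returns a member of $\mathcal M_k(P)$. Dispensability, screening and irredundancy depend only on tests involving at most $2k+2$ variables. There are $O(n^{2k+2})$ such tests, and they can be made in advance.

Each core is then computable in time $n^{O(k)}$, and there are $O(n^{k+2})$ triples to check for admissibility. By Proposition 2, these triples determine which of $Y\to Z$, $Z\to Y$ and nonadjacency occur in the class. This determines the dashed PDAG. □

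**Proof of Theorem 4.** Take $\mathcal G$ minimal. If $Z'\in\mathcal B(Z)\setminus Z$, then $\mathcal B(Z)\cup\mathcal B(Z')$ satisfies the defining condition of $\mathcal B(Z)$. Hence

$$\mathcal B(Z')\subseteq\mathcal B(Z)\setminus Z.\tag{7}$$

Consider one round of $\mathrm{Extend}(\mathcal A,\mathcal B)$ in which $\mathcal A$ and $\mathcal A\cup\mathcal B$ are ancestral. The chosen $Y$ has an ancestor $Z'\in\mathcal B\setminus\mathcal A$ that is a source of $\mathcal G-\mathcal A$. By Proposition 3(1), $\sigma_{\mathcal A}(Z')\subseteq\sigma_{\mathcal A}(Y)$, and the choice of $Y$ forces equality. By Proposition 3(2), the round looks up the pair $(\mathrm{Pa}(Z'),\mathcal B(Z'))$. The new set $\mathcal A\cup\mathcal B(Z')$ is again ancestral.

By (4), $\mathcal B(Z')\perp\mathcal A\mid\mathrm{Pa}(Z')$. So, by (1), in any stored solution of this pair, each variable is independent of $\mathcal A$ together with its predecessors in the block, given its assigned parents.

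We show by induction on $|\mathcal B(Z)|$ that a solution of $(\mathrm{Pa}(Z),\mathcal B(Z))$ is stored once the candidate $(Z,\mathrm{Pa}(Z))$ has been processed. For this candidate, Proposition 3 gives $\mathcal A_{Z,\mathcal S}=\mathcal X\setminus\mathrm{De}(Z)$ and $\mathcal B_{Z,\mathcal S}=\mathcal B(Z)$. Both $\mathcal A_{Z,\mathcal S}\cup Z$ and $\mathcal A_{Z,\mathcal S}\cup\mathcal B(Z)$ are ancestral.

By (7), every lookup concerns a smaller block contained in $\mathcal B(Z)$, so it succeeds by induction. All assigned parents lie in $\mathrm{Pa}(Z)\cup\mathcal B(Z)$. By the preceding independence, the resulting list is a solution, and so it passes the check.

The same argument shows that the final call succeeds and returns an I-map of in-degree at most $k$. There are $O(n^{k+1})$ candidates. Each needs at most $n$ rounds of $O(n^2)$ tests. □

**Algorithm 1: Backward elimination**

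*Input:* $k$ and the oracle.

1. Set $\mathcal W\leftarrow\mathcal X$.
2. While $\mathcal W\neq\emptyset$:
   - find a variable $Z$ dispensable in $\mathcal W$ and a set $\mathcal S$ that screens it in $\mathcal W$;
   - while some $Y\in\mathcal S$ satisfies $Z\perp Y\mid\mathcal S\setminus Y$, delete $Y$ from $\mathcal S$;
   - make $\mathcal S$ the parent set of $Z$, and delete $Z$ from $\mathcal W$.
3. Return the resulting DAG.

**Algorithm 2: Block assembly**

*Input:* $k$ and the oracle.

A *solution* of $(\mathcal S,\mathcal B)$ is an ordering of $\mathcal B$ in which each variable is assigned at most $k$ parents among $\mathcal S$ and its predecessors. Given these parents, the variable must be independent of $\mathcal S$ together with its predecessors. The algorithm keeps a table of solutions, initially empty.

$\mathrm{Extend}(\mathcal A,\mathcal B)$ starts with an empty list and repeats the following until $\mathcal B\subseteq\mathcal A$:

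- choose $Y\in\mathcal B\setminus\mathcal A$ with the smallest $|\sigma_{\mathcal A}(Y)|$;
- append the stored solution of $(\sigma_{\mathcal A}(Y)\cap\mathcal A,\,[Y]_{\mathcal A})$, and fail if there is none;
- replace $\mathcal A$ by $\mathcal A\cup[Y]_{\mathcal A}$.

The main routine is as follows.

1. For every $Z$ and every $\mathcal S\subseteq\mathcal X\setminus Z$ with $|\mathcal S|\le k$, compute
$$\mathcal A_{Z,\mathcal S}=\mathcal S\cup\{X\ne Z:X\perp Z\mid\mathcal S\},\qquad \mathcal B_{Z,\mathcal S}=[Z]_{\mathcal A_{Z,\mathcal S}}.$$
2. Process the candidates $(Z,\mathcal S)$ in increasing $|\mathcal B_{Z,\mathcal S}|$. Form the list consisting of $Z$, with parents $\mathcal S$, followed by $\mathrm{Extend}(\mathcal A_{Z,\mathcal S}\cup Z,\mathcal B_{Z,\mathcal S})$. If the call succeeds, check with the oracle whether the list is a solution of $(\mathcal S,\mathcal B_{Z,\mathcal S})$, and store it if so.
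3. Return the DAG given by $\mathrm{Extend}(\emptyset,\mathcal X)$.
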